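# The Price of Causal Ignorance in Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents adapt to a classifier, rewarding causal features makes them improve, and rewarding spurious features makes them game. An institution rarely knows which features are which, and historical data need not reveal it. We determine what this ignorance costs, for monotone outcomes and Gaussian-smoothed features. First, we show that the institution can come within $\varepsilon$ of every linear classifier designed with full causal knowledge for agents with budget $\delta$. It needs a larger budget $B$ and $n$ experiments, and neither depends on the number of features. For $n\le e^{\delta^2/2}$ the optimal tradeoff is $(n+1)B^2=e^{\delta^2/2+o(\delta^2)}$, and for large $n$ the budget levels off at $\Theta(\delta^2/\varepsilon)$. Second, when the causal features are Gaussian, the confounded least-squares classifier with a raised threshold already has a dimension-free guarantee. If the features act on the outcome through Gaussian noise, it matches every causal classifier, linear or not. Finally, we show that an institution which neither knows the causal features nor experiments can be forced to demand exponentially more effort from its agents.

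## 1 INTRODUCTION

A published classifier changes the population it classifies (Hardt et al., 2016). Góis et al. (2026) showed that this can work in the institution's favor. If outcomes are monotone in the causal features and agents have enough budget, a demanding causal classifier moves them to where a hidden confounder no longer matters. Its error is then zero, and stays zero at every larger budget. To build this classifier, the institution must know which features are causal. That knowledge is hard to obtain. Designing incentives for improvement is in general as hard as causal discovery (Miller et al., 2020), and the standard remedy uses one experimental deployment per feature (Shavit et al., 2020). We ask whether large budgets can also replace causal knowledge, and at what rate.

There is an obvious hedge. An informed institution might ask for an improvement of length $\delta$ in some direction, so an uninformed one can ask for $\delta$ in each of the $d$ features. This takes a budget of $\delta\sqrt d$. Our main result is that no dependence on $d$ is needed, even when any subset of the features could be the causal one. An institution that experiments on $n$ agents matches the best informed linear classifier with a budget $B$ satisfying
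$$\log B=\Big(\frac{\delta^2}{4}-\frac12\log(n+1)\Big)^+ +O\big(\delta\sqrt{\log\delta}\big),$$
and no adaptive procedure with arbitrary classifiers does better. Further experiments bring the budget down to order $\delta^2$, while going below that order takes $\Omega(d)$ experiments. We then show that least squares on historical data gives a dimension-free guarantee with no experiments. This yields a version of the zero-loss theorem of Góis et al. that uses neither causal knowledge nor bounded ambiguity.

## 2 RELATED WORK

Our model is that of Góis et al. (2026), whose guarantees concern classifiers restricted to a known set of causal features. Kleinberg and Raghavan (2019) and Haghtalab et al. (2020) design incentives when the useful forms of effort are known. Attias et al. (2025) and Shrivastava et al. (2026) study learning when the historical relation between features and outcomes survives adaptation, as do Mueller et al. (2017) for population-wide shifts. In our terms, all their features are causal. When the causal structure is unknown, Bechavod et al. (2021) and Horowitz and Rosenfeld (2023) learn from repeated deployments. Closest to our question, Shavit et al. (2020) maximize a linear outcome using $d+1$ deployments of $O(d^2/\varepsilon^2)$ agents each. They need no extra effort and allow an unknown action model. We allow any monotone outcome, and trade effort for a number of experiments that is independent of $d$. This does not conflict with the impossibility results of Miller et al. (2020) and Karimi et al. (2020), since our institution never certifies that a particular action helps. Our lower bounds identify a new source of the social burden studied by Milli et al. (2019).

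Comparing against a benchmark with fewer resources goes back to Sleator and Tarjan (1985). Our main tool is a one-sided cover for the gradients of a smoothed function. Covers of gradient sets appear in nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018), and our dimension-free conclusion is similar in spirit to the junta theorem of Friedgut (1998). The proofs use reverse hypercontractivity (Borell, 1982), Maurey's sampling argument (Pisier, 1981), and the change-of-measure principle behind importance sampling (Chatterjee and Diaconis, 2018). The weights we construct are a form of the SmoothGrad-Squared saliency map (Hooker et al., 2019).

## 3 SETTING

We write $\|\cdot\|$ for the Euclidean norm. Inequalities, minima $a\wedge b$ and positive parts $a^+$ are taken coordinatewise, and $a_C$ is $a$ with its coordinates outside $C$ set to zero. The vector $Z$ is standard Gaussian, $\Phi$ is the normal distribution function, and $\bar\Phi=1-\Phi$. The letter $K$ denotes an absolute constant that may change between uses.

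An agent has features $X\in\mathbb R^d$ and an unobserved variable $U$. A set $C\subseteq\{1,\dots,d\}$ indexes the **causal features**, and the others are **spurious**. The causal features are independent of the pair formed by $U$ and the spurious features, which may be related to each other in any way. An agent who moves to $x$ has outcome $\mathrm{Bernoulli}(g(x,U))$, where $g$ takes values in $[0,1]$ and depends on $x$ only through $x_C$. Deterministic outcomes are included. We write $Y$ for the outcome before adaptation.

**Assumption 3.1.** (Monotone outcomes) For every $u$, the function $g(\cdot,u)$ is nondecreasing.

This is the orthant assumption of Góis et al., with each feature signed so that the orthant is positive.

**Assumption 3.2.** (Smoothed features) The law of $X$ is $P_0*\mathcal N(0,I)$ for some distribution $P_0$, and $\mathrm{Cov}(X)\preceq\kappa^2I$.

The features may be dependent and multimodal. The Gaussian component fixes the unit in which effort is measured.

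A classifier $h:\mathbb R^d\to\{0,1\}$ has a closed acceptance set. An agent with budget $B$ moves to the nearest accepted point if it lies within distance $B$, and otherwise stays. Ties follow a fixed rule that ignores features unused by $h$. The **value** $V(h;B)$ is the probability that the agent ends as a true positive. Up to an additive constant, this is the long-term institutional utility of Góis et al. with their true-negative penalty set to one. The post-adaptation 0-1 loss is at most $1-V(h;B)$. Since $V$ is nondecreasing in $B$, each guarantee below also holds at every larger budget.

Our benchmark is the best shift of the population that full causal knowledge allows:
$$\mathrm{OPT}(\delta)=\max_{\|a\|\le\delta}\mathbb E\,g(X+a,U).$$
A halfspace with unit normal $\theta$ induces moves $t\theta\le\delta\theta^+$ at budget $\delta$. Hence every linear classifier satisfies $V(h;\delta)\le\mathrm{OPT}(\delta)$. We treat nonlinear competitors in Sections 5 and 6.

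**Definition 3.3.** (Blind procedure) A blind procedure knows the law of $(X,Y)$ and the numerical parameters, but not $C$ or $g$. In an *experiment*, it deploys a classifier to one fresh agent with budget $B$. It observes the features before and after adaptation, and the final outcome. After at most $n$ experiments it outputs a classifier $\hat h$. It may be adaptive and randomized.

**Definition 3.4.** (Required budget) Fix $\kappa\ge1$ and $\varepsilon\in(0,1/8]$. Let $B^*(\delta,n)$ be the infimum of the budgets $B$ for which some blind procedure with $n$ experiments achieves
$$\mathbb E\,V(\hat h;B)\ge\mathrm{OPT}(\delta)-\varepsilon$$
in every model satisfying Assumptions 3.1 and 3.2, in every dimension.

We take $\delta\ge1$ throughout.

**Main idea.** By monotonicity, the institution does not have to find the best causal shift. It only has to ask for at least as much in each coordinate. We show that a nearly optimal shift lies below a multiple of a gradient that can be computed from historical data, at a point that depends on the unknown set $C$. We then cover all such gradients from above by a list of vectors whose number and lengths do not depend on $d$.

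## 4 OPTIMALITY WITHOUT CAUSAL KNOWLEDGE

We begin with what historical data predicts about a shift. Let $f(x)$ be the average of $g(x,U)$ over the conditional law of $U$ given the spurious coordinates of $x$. By independence, $f$ is a version of $\mathbb P(Y=1\mid X=x)$. Define
$$F(z)=\int f(x+z)\,P_0(dx),\qquad F_s(a)=\mathbb E\,F(a+\sqrt s\,Z),\qquad \Psi=F_1 .$$
Thus $\Psi(a)=\mathbb E f(X+a)$. Since $X$ has a positive density, the law of $(X,Y)$ determines $F_s$ for every $s>0$. The true effect of a shift is
$$\mathbb E\,g(X+a,U)=\Psi(a_C),\tag{1}$$
and both $F$ and $\Psi$ are nondecreasing in the coordinates of $C$. The institution therefore knows $\Psi$, but not which coordinates of a shift will take effect.

**Lemma 4.1.** (Halfspaces implement shifts) *For $\alpha\in(0,1)$ and $v\in\mathbb R^d$, let*
$$h_v(x)=\mathbf 1\big\{v\cdot(x-\mathbb EX)\ge\|v\|\,(\|v\|+\kappa/\sqrt\alpha)\big\}.$$
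*If $v_C\ge0$ and $B\ge\|v\|+2\kappa/\sqrt\alpha$, then $V(h_v;B)\ge\Psi(v_C)-\alpha$.* Proof in Appendix B.1.

In particular, an informed institution attains $\mathrm{OPT}(\delta)-\varepsilon$ at budget $\delta+2\kappa/\sqrt\varepsilon$. The next lemma tells an uninformed one what to ask for.

**Lemma 4.2.** (Good shifts lie below a gradient) *Let $\Psi=F_1$ for any measurable $F:\mathbb R^d\to[0,1]$. Let $a^\circ\ge0$ be supported on $C$ with $\|a^\circ\|\le\delta$, and let $\lambda>0$. There is a point $a^*$ with $0\le a^*\le a^\circ$ such that, for every $v$ with $v_C\ge0$,*
$$\Psi(a^*\wedge v_C)\ge\Psi(a^\circ)-\frac{\lambda\delta^2}2-\frac{\|(\nabla\Psi(a^*)-\lambda v)^+_C\|}{2\lambda}.$$
Proof in Appendix B.1.

**Corollary 4.3.** (Covering one gradient suffices) *Let $\alpha\in(0,1)$, $\lambda=\alpha/\delta^2$ and $\eta=\alpha^2/\delta^2$. In each model there is a point $a^*$ with $\|a^*\|\le\delta$ and the following property. If $w_C\ge0$ and $\|(\nabla\Psi(a^*)-w)^+_C\|\le\eta$, then*
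$$V(h_{w/\lambda};B)\ge\mathrm{OPT}(\delta)-2\alpha\qquad\text{for all } B\ge\|w\|/\lambda+2\kappa/\sqrt\alpha .$$
Proof in Appendix B.1.

The point $a^*$ could lie anywhere in a $d$-dimensional ball. The key step is to cover its gradient by a random guess whose chance of success does not depend on $d$.

**Lemma 4.4.** (Random covers) *Let $F:\mathbb R^d\to[0,1]$ be measurable, $\Psi=F_1$, $\eta\in(0,1)$ and $s\in(0,1/4]$. Put $M=2\,(2/(s\eta^2))^{2/s}$ and*
$$w_j(y)=M\Big(\mathbb E\big[\partial_jF_s(y+\sqrt s\,Z)^2\big]\Big)^{1/2}.$$
*Then $\|w(y)\|\le M/(2\sqrt s)$ for all $y$. If $\xi\sim\mathcal N(0,(1-2s)I)$, then for every $a$ with $\|a\|\le\delta$,*
$$\mathbb P\big(\|(\nabla\Psi(a)-w(\xi))^+\|\le\eta\big)\ge\bar\Phi\big(\delta/\sqrt{1-2s}\big).$$
Proof in Appendix B.2.

The procedure follows from this lemma. The institution draws about $e^{\delta^2/2}$ vectors $w(\xi)$, so that one of them is likely to work. It splits them into as many groups as it can afford to test, and replaces each group by its coordinatewise maximum. It then tests the corresponding halfspaces and keeps the best. Merging $\ell$ vectors increases their length by a factor of at most $\sqrt\ell$, which is why experiments trade against squared effort.

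**Theorem 4.5.** (Dimension-free budgets) *For every $s\in(0,1/4]$ and $n\ge0$,*
$$B^*(\delta,n)\le\frac{5\kappa}{\sqrt\varepsilon}+\Big(\frac{\delta}{\varepsilon s}\Big)^{K/s}\left(1+\frac{e^{(1+6s)\delta^2/4}}{\sqrt{n+1}}\right).$$
*Moreover, $B^*(\delta,n)\le5\delta^2/\varepsilon+5\kappa/\sqrt\varepsilon$ once $n\ge\exp(K\delta^6/\varepsilon^4)$.* Proof in Appendix B.3.

These procedures deploy only halfspaces, fix all experiments in advance, and need outcomes only for accepted agents. The lower bounds of Section 6 show that more general procedures gain nothing in the leading term. This gives our main result.

**Theorem 4.6.** (The price of causal ignorance) *For $\delta\ge3$ and every $n\ge0$,*
$$\log B^*(\delta,n)=\Big(\frac{\delta^2}4-\frac12\log(n+1)\Big)^+ +O\big(\delta\sqrt{\log\delta}\big),$$
*where the implied constant depends only on $\varepsilon$ and $\kappa$. For $n\ge\exp(K\delta^6/\varepsilon^4)$,*
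$$\frac{\delta^2}{64\,\varepsilon}\le B^*(\delta,n)\le\frac{5\delta^2}{\varepsilon}+\frac{5\kappa}{\sqrt\varepsilon}.$$
Proof in Appendix D.3.

The hard instances for the first formula have about $e^{\delta^2/2}$ features. To leading order, any further features are free, however they interact in the outcome. For standard Gaussian features, exact knowledge of the historical law can be replaced by a sample of size linear in $d$ (Appendix E).

## 5 ROBUSTNESS OF LEAST-SQUARES CLASSIFIERS

We now turn to a classifier that an institution might already be using. Let
$$\beta=\mathrm{Cov}(X)^{-1}\mathrm{Cov}(X,Y)$$
be the least-squares coefficients on all features. Almost all of their weight may fall on spurious features. Monotonicity nevertheless forces any direction that is useful after a shift to leave a trace before it.

**Lemma 5.1.** (The initial gradient is a cover) *Let $F:\mathbb R^d\to[0,1]$ be measurable and nondecreasing in the coordinates of $C$, and let $\Psi=F_1$. For $\eta\in(0,1)$, put $\Lambda=\exp\big(\delta^2/2+2\delta\sqrt{\log(3\delta/\eta)}\big)$. Then*
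$$\|(\nabla\Psi(a)-\Lambda\nabla\Psi(0))^+_C\|\le\eta\qquad\text{whenever }\|a\|\le\delta .$$
Proof in Appendix C.1.

A nonlinear causal classifier can send different agents in different directions. Write $\bar g(x)=\mathbb E\,g(x,U)$. Every classifier that uses only $x_C$ has value at budget $\delta$ at most
$$\mathrm{OPT}_{\mathrm{all}}(\delta)=\mathbb E\max_{\|a\|\le\delta}\bar g(X+a).$$
We can match this stronger benchmark under one more assumption.

**Assumption 5.2.** (Noisy outcomes) $\bar g(x)=\mathbb E\,H(x+Z)$ for some nondecreasing $H:\mathbb R^d\to[0,1]$ that depends only on $x_C$.

This holds when the causal features are perturbed by independent standard Gaussian noise before they act on the outcome.

**Theorem 5.3.** (Least squares matches causal classifiers) *Suppose that the causal features are jointly Gaussian. In each case below there is a halfspace $h$ with normal $\beta$, chosen without experiments or knowledge of $C$.*

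1. *$V(h;B)\ge\mathrm{OPT}(\delta)-\varepsilon$ whenever*
$$B\ge\frac{\delta^2}{\varepsilon}\exp\Big(\frac{\delta^2}2+2\delta\sqrt{\log(12\delta^3/\varepsilon^2)}\Big)+\frac{3\kappa}{\sqrt\varepsilon}.$$
2. *Under Assumption 5.2, $V(h;B)\ge\mathrm{OPT}_{\mathrm{all}}(\delta)-\varepsilon$ whenever $B\ge\exp\big(K\kappa^2(\delta^2+\log(1/\varepsilon))\big)$.*

Proof in Appendix C.2.

The first budget is roughly the square of $B^*(\delta,0)$. For fixed $\kappa$ and $\varepsilon$, the second is optimal up to the constant in the exponent, by Theorem 6.1.

The first part also recovers the zero-loss phenomenon of Góis et al., up to $\varepsilon$. We do not need the ambiguous region to be bounded. It is enough that some agents start safely outside it.

**Corollary 5.4.** (Small loss without causal knowledge) *Let the causal features be standard Gaussian, and let $g(x,u)=\mathbf 1\{y_{\mathrm{sco}}(x_C,u)\ge0\}$ with each $y_{\mathrm{sco}}(\cdot,u)$ nondecreasing and $L$-Lipschitz. Suppose that $\mathbb P(\inf_u y_{\mathrm{sco}}(X_C,u)\ge1)\ge\pi>0$. Then a halfspace with normal $\beta$, chosen without knowledge of $C$, has post-adaptation 0-1 loss at most $\varepsilon$ for all budgets above a number that depends only on $L$, $\pi$, $\kappa$ and $\varepsilon$.* Proof in Appendix C.3.

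## 6 LOWER BOUNDS AND INCENTIVE ALIGNMENT

We now show that these budgets are necessary. Every construction has $X\sim\mathcal N(0,I)$, and the models within a construction share one historical law. The proofs use only the length of each move. They would remain valid if the institution could dictate each agent's move as a function of its features.

**Theorem 6.1.** (Exponential lower bound) *Let $\delta\ge3$ and*
$$(n+1)(B^2+1)\le\tfrac1{128}\,e^{(\delta-3)^2/2}.$$
*For every blind procedure there is a model with $\mathrm{OPT}(\delta)\ge0.95$ in which its expected 0-1 loss is at least $3/8$, and hence $\mathbb EV(\hat h;B)\le5/8$. With the exponent $(\delta-3)^2/4$, the same holds for a model satisfying Assumption 5.2.* Proof in Appendix D.1.

In this construction, success has many rare routes and only one of them is causal. The next bound comes from the opposite situation, in which many features each contribute a little.

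**Theorem 6.2.** (Quadratic lower bound) *Let $B\le B_0=\delta^2/(64\varepsilon)$. For all large $d$, every blind procedure with $n\le\varepsilon^2d/B_0^2$ has $\mathbb EV(\hat h;B)<\mathrm{OPT}(\delta)-\varepsilon$ in some $d$-dimensional model.* Proof in Appendix D.2.

The restriction to linear competitors in Section 4 is also necessary, unless one assumes something like noisy outcomes.

**Proposition 6.3.** (Nonlinear competitors without noise) *For every $B$, every $n$ and every blind procedure, there is a model in which a causal classifier has value at least $0.95$ at budget $2$, while the procedure has expected 0-1 loss at least $3/8$ at budget $B$.* Proof in Appendix D.1.

Finally, we ask who pays for causal ignorance. The large budget is actually spent.

**Corollary 6.4.** (Agents bear the cost) *For $\delta\ge7$ there is a family of models with a common historical law and the following properties.*

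1. *Each model has a causal classifier with no false positives and mean squared move at most $\delta^2$, whose loss tends to zero as the budget grows.*
2. *A blind procedure with no experiments and expected loss below $3/8$ in every model induces a mean squared move of at least $e^{(\delta-3)^2/2}/128-1$, whatever the budget.*

Proof in Appendix D.1.

This qualifies the alignment result of Góis et al., under which a strategic institution can benefit agents by preventing false positives. When agents value acceptance highly, the institution can prevent almost all false positives in this family without learning $C$. It then has little reason to learn $C$, although doing so would reduce the agents' effort exponentially.

## 7 CONCLUSION

For monotone outcomes and smoothed features, causal knowledge can be replaced by effort and experiments in amounts that do not depend on the number of features. We have determined the rate of exchange to leading order. The analysis assumes a known Euclidean cost and, as in Góis et al., that the hidden variable does not confound the causal features. It is most informative in high dimension, since its lower-order factors are large and the hedge $\delta\sqrt d$ is better when $d$ is small. Two questions remain open. One is whether the optimal tradeoff can be reached from historical samples in time polynomial in $d$. The other is how many experiments are needed to reach the quadratic budget.

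---

# Supplementary Materials

## A Gaussian tools

**(G1) Smoothing.** For measurable $F:\mathbb R^d\to[0,1]$, differentiating the Gaussian density gives
$$\nabla F_s(y)=s^{-1/2}\,\mathbb E\big[Z\,(F(y+\sqrt sZ)-\tfrac12)\big].$$
Hence $\|\nabla F_s\|\le1/(2\sqrt s)$, and $F_1$ is $\frac12$-Lipschitz. For $s<1$ we also have $\nabla F_1(a)=\mathbb E\nabla F_s(a+\sqrt{1-s}\,Z)$.

**(G2) Change of mean.** If $\mathbb P(a+Z\in S)\ge\frac12$, then $\mathbb P(Z\in S)\ge\bar\Phi(\|a\|)$. This is the Neyman–Pearson lemma. For $t\ge0$,
$$e^{-(t+1)^2/2}/\sqrt{2\pi}\le\bar\Phi(t)\le e^{-t^2/2}.$$

**(G3) Reverse hypercontractivity** (Borell, 1982). Let $Z$ and $Z'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$. For measurable sets $D$ and $E$,
$$\mathbb P(Z\in D,\ Z'\in E)\ge\big(\mathbb P(Z\in D)\,\mathbb P(Z'\in E)\big)^{1/(1-\rho)}.$$

**(G4) Hypercontractivity** (Nelson, 1973). Let $\xi$ and $\zeta$ be jointly Gaussian, with all canonical correlations at most $\rho$. Then $\|\mathbb E[\phi(\zeta)\mid\xi]\|_{L^q}\le\|\phi(\zeta)\|_{L^2}$ for $q=1+\rho^{-2}$.

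**(G5) Talagrand's inequality in Gaussian space** (Cordero-Erausquin and Ledoux, 2012). For Lipschitz $\phi$, let $m_j=\|\partial_j\phi(Z)\|_{L^1}$ and $t_j=\|\partial_j\phi(Z)\|_{L^2}$. Then
$$\mathrm{Var}\,\phi(Z)\le K\sum_{j:\,t_j>0}\frac{t_j^2}{1+\log(t_j/m_j)}.$$

## B Optimality without causal knowledge

### B.1 From covers to classifiers

*Proof of Lemma 4.1.* If $v=0$, everyone is accepted and the value is $\Psi(0)$. Otherwise put $\theta=v/\|v\|$ and $R=\kappa/\sqrt\alpha$. By Chebyshev's inequality, $|\theta\cdot(X-\mathbb EX)|\le R$ with probability at least $1-\alpha$. Such an agent is at a distance $t\in[\|v\|,\|v\|+2R]$ from the acceptance set. It moves by $t\theta$ and is accepted. Since $t\theta_C\ge v_C$, its success probability is at least $g(X+v,U)$. The claim follows from (1). ∎

*Proof of Lemma 4.2.* Let $a^*$ maximize $\Psi(a)-\lambda\|a\|^2/2$ over the box $0\le a\le a^\circ$. Comparison with $a^\circ$ gives $\Psi(a^*)\ge\Psi(a^\circ)-\lambda\delta^2/2$.

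If $a^*_j>0$, then decreasing this coordinate is feasible, so $\lambda a^*_j\le\partial_j\Psi(a^*)$. For every $j\in C$ it follows that
$$(a^*_j-v_j)^+\le(\partial_j\Psi(a^*)-\lambda v_j)^+/\lambda,$$
since the left side is zero when $a^*_j=0$. Therefore
$$\|a^*-a^*\wedge v_C\|\le\|(\nabla\Psi(a^*)-\lambda v)^+_C\|/\lambda .$$
The claim follows because $\Psi$ is $\frac12$-Lipschitz. ∎

*Proof of Corollary 4.3.* By (1), continuity and monotonicity, $\mathrm{OPT}(\delta)=\Psi(a^\circ)$ for some $a^\circ\ge0$ supported on $C$ with $\|a^\circ\|\le\delta$. Take $a^*$ from Lemma 4.2 and put $v=w/\lambda$. Then
$$\Psi(v_C)\ge\Psi(a^*\wedge v_C)\ge\mathrm{OPT}(\delta)-\frac\alpha2-\frac{\eta}{2\lambda}=\mathrm{OPT}(\delta)-\alpha .$$
Now apply Lemma 4.1. ∎

### B.2 Random covers

*Proof of Lemma 4.4.* Write $G=\nabla F_s$. The bound on $\|w(y)\|$ follows from (G1).

We first center the random point at $a$. For independent standard Gaussians $Z_1$ and $Z_2$, let
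$$\xi_a=a+\sqrt{1-2s}\,Z_1,\qquad\zeta=\xi_a+\sqrt s\,Z_2 .$$
Put $\gamma_j=\mathbb EG_j(\zeta)$ and $\sigma_j^2=\mathbb EG_j(\zeta)^2$. By (G1), $\gamma=\nabla\Psi(a)$ and $\sum_j\sigma_j^2\le1/(4s)$. Let $p=s\eta^2/2$, so that $4/M^2=p^{4/s}$. We claim that
$$\mathbb E\big[((\gamma_j-w_j(\xi_a))^+)^2\big]\le4p\,\sigma_j^2\qquad\text{for every }j.\tag{2}$$

This is immediate if $\gamma_j\le2\sqrt p\,\sigma_j$, because $w_j\ge0$. Otherwise, consider the events
$$E=\{G_j(\zeta)\ge\gamma_j/2\},\qquad D=\{w_j(\xi_a)<\gamma_j\}.$$
Cauchy–Schwarz gives $\gamma_j\le\gamma_j/2+\sigma_j\sqrt{\mathbb P(E)}$, so $\mathbb P(E)\ge p$. On $D$, Markov's inequality gives
$$\mathbb P(E\mid\xi_a)\le\frac{4\,\mathbb E[G_j(\zeta)^2\mid\xi_a]}{\gamma_j^2}=\frac{4\,w_j(\xi_a)^2}{M^2\gamma_j^2}<p^{4/s}.$$
Hence $\mathbb P(D\cap E)<p^{4/s}$.

After standardization, $\xi_a$ and $\zeta$ have correlation $\rho=\sqrt{(1-2s)/(1-s)}$, and $1-\rho\ge(1-\rho^2)/2\ge s/2$. If $\mathbb P(D)\ge p$, then (G3) would give
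$$\mathbb P(D\cap E)\ge p^{2/(1-\rho)}\ge p^{4/s},$$
a contradiction. So $\mathbb P(D)<p$, and the left side of (2) is at most $p\gamma_j^2\le p\sigma_j^2$. This proves (2).

Summing over $j$ gives
$$\mathbb E\|(\gamma-w(\xi_a))^+\|^2\le p/s=\eta^2/2 .$$
By Markov's inequality, $\xi_a$ lies in $S=\{y:\|(\gamma-w(y))^+\|\le\eta\}$ with probability at least $\frac12$. Rescaling and applying (G2) gives $\mathbb P(\xi\in S)\ge\bar\Phi(\delta/\sqrt{1-2s})$. ∎

### B.3 The procedures

*Proof of Theorem 4.5.* Put $\alpha=\varepsilon/6$, and take $\lambda$, $\eta$ and $a^*$ from Corollary 4.3. The procedures do not use $a^*$.

*1. Drawing the list.* Let $t=\delta/\sqrt{1-2s}$ and $N=\lceil\log(1/\alpha)/\bar\Phi(t)\rceil$. Draw $N$ independent copies of $w(\xi)$ from Lemma 4.4. With probability at least $1-\alpha$, one of them satisfies the hypothesis of Corollary 4.3. Since
$$(t+1)^2\le(1+s)t^2+1+1/s\le(1+6s)\delta^2+1+1/s,$$
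(G2) gives $N\le e^{K/s}\log(1/\alpha)\,e^{(1+6s)\delta^2/2}$.

*2. Merging.* Let
$$m=\Big\lceil\frac{\log(2N/\alpha)}{2\alpha^2}\Big\rceil,\qquad k=\min\big\{N,\max\{1,\lfloor n/m\rfloor\}\big\}.$$
Split the list into $k$ nonempty groups of size at most $\lceil N/k\rceil$. Let $W_i$ be the coordinatewise maximum of group $i$. Increasing a vector preserves the hypothesis of Corollary 4.3, so with probability at least $1-\alpha$ some $W_i$ satisfies it. Since $\max\{1,\lfloor n/m\rfloor\}\ge(n+1)/(2m)$,
$$\|W_i\|^2\le\frac{M^2}{4s}\Big\lceil\frac Nk\Big\rceil\le\frac{M^2}{4s}\Big(1+\frac{2mN}{n+1}\Big).$$
We have $M\le(\delta/(\varepsilon s))^{K/s}$, and both $m$ and $1/\lambda$ are at most $(\delta/(\varepsilon s))^K$. Thus the first budget in the theorem is at least $\|W_i\|/\lambda+2\kappa/\sqrt\alpha$ for every $i$.

*3. Testing.* If $k=1$, output $h_{W_1/\lambda}$. Otherwise $km\le n$. Deploy each $h_{W_i/\lambda}$ to $m$ agents, and output one with the most true positives. By Hoeffding's inequality, all empirical values are within $\alpha$ of the true ones with probability at least $1-\alpha$. So with probability at least $1-2\alpha$, the output has value at least $\mathrm{OPT}(\delta)-4\alpha$. Its expected value is at least $\mathrm{OPT}(\delta)-\varepsilon$.

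*4. The quadratic budget.* Let $r=\lceil\eta^{-2}\rceil$, let $\xi_1,\dots,\xi_r$ be independent $\mathcal N(0,I/2)$ vectors, and put
$$w=\Big(\frac1r\sum_{i=1}^r\nabla F_{1/2}(\xi_i)\Big)^+ .$$
By (G1), $\|w\|\le1/\sqrt2$. Suppose first that each $\xi_i$ has mean $a^*$ instead of $0$. The average then has mean $\nabla\Psi(a^*)$ and mean squared error at most $1/(2r)\le\eta^2/2$. So $w$ satisfies the hypothesis of Corollary 4.3 with probability at least $\frac12$. By (G2) in $\mathbb R^{rd}$, it does so with probability at least $\bar\Phi(\sqrt{2r}\,\delta)$ for the centered vectors.

Draw $N=\lceil\log(1/\alpha)/\bar\Phi(\sqrt{2r}\,\delta)\rceil$ copies of $w$, and test all of them as in step 3, without merging. This uses at most $\exp(K\delta^6/\varepsilon^4)$ experiments. The budget needed is
$$\frac1{\sqrt2\,\lambda}+\frac{2\kappa}{\sqrt\alpha}\le\frac{5\delta^2}\varepsilon+\frac{5\kappa}{\sqrt\varepsilon}.\qquad∎$$

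## C Least-squares analysis

### C.1 The initial gradient

*Proof of Lemma 5.1.* It suffices to show that $\theta\cdot\nabla\Psi(a)\le\Lambda\,\theta\cdot\nabla\Psi(0)+\eta$ for each unit vector $\theta\ge0$ supported on $C$. Define
$$\ell(z)=e^{a\cdot z-\|a\|^2/2},\qquad \mathcal D\phi(z)=(\theta\cdot z)\phi(z)-\partial_\theta\phi(z).$$
With all functions evaluated at $Z$, differentiating the Gaussian density gives
$$\theta\cdot\nabla\Psi(a)=\mathbb E[F\,\mathcal D\ell],\qquad\theta\cdot\nabla\Psi(0)=\mathbb E[F\,\mathcal D1].$$
For bounded Lipschitz $\phi\ge0$, a change of variables and the monotonicity of $F$ give
$$\mathbb E[F\,\mathcal D\phi]=\frac d{dt}\Big|_{t=0}\mathbb E[F(Z+t\theta)\phi(Z)]\ge0 .$$
Apply this to $\phi=(\Lambda-\ell)^+$. Since $\ell=\Lambda-(\Lambda-\ell)^++(\ell-\Lambda)^+$,
$$\theta\cdot\nabla\Psi(a)-\Lambda\,\theta\cdot\nabla\Psi(0)\le\mathbb E\big|\mathcal D(\ell-\Lambda)^+\big|\le\mathbb E\big[(|\theta\cdot Z|+\delta)\,\ell\,\mathbf 1\{\ell>\Lambda\}\big].$$
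The factor $\ell$ replaces $Z$ by $Z+a$. Put $b=2\sqrt{\log(3\delta/\eta)}$, and note that $\ell(Z+a)>\Lambda$ implies $a\cdot Z>b\delta$. By Cauchy–Schwarz, the last expression is at most
$$\mathbb E\big[(|\theta\cdot Z|+2\delta)\,\mathbf 1\{a\cdot Z>b\delta\}\big]\le3\delta\,e^{-b^2/4}=\eta .\qquad∎$$

### C.2 Matching causal classifiers

*Proof of Theorem 5.3.* The matrix $\mathrm{Cov}(X)$ is block diagonal, so the causal block of $\beta$ is the regression of $Y$ on the causal features alone. Differentiating their Gaussian density in its mean (Stein's identity) gives
$$\beta_C=(\nabla\Psi(0))_C\ge0 .$$
Since $\mathrm{Cov}(X)\succeq I$, we also have $\|\beta\|^2\le\beta^\top\mathrm{Cov}(X)\beta\le\mathrm{Var}\,Y\le\frac14$. In both parts, $\lambda$ and $\eta$ are as in Corollary 4.3, and $\Lambda$ is as in Lemma 5.1.

*Part 1.* Take $\alpha=\varepsilon/2$. By Lemma 5.1, the vector $w=\Lambda\beta$ satisfies the hypothesis of Corollary 4.3. The stated budget is at least $\Lambda/(2\lambda)+2\kappa/\sqrt\alpha$.

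*Part 2.* Take $\alpha=\varepsilon/3$ and $T=(\Lambda/\eta)^{8\kappa^2+2}$. We first show that
$$\mathbb E\|(\nabla\bar g(X)-T\beta)^+_C\|\le\eta/\Lambda.\tag{3}$$
Let $G=\nabla H_{1/2}$ and $\sigma_j^2=\mathbb E\,G_j(X+Z/\sqrt2)^2$. By (G1), $\sum_j\sigma_j^2\le\frac12$ and
$$\partial_j\bar g(X)=\mathbb E[G_j(X+Z/\sqrt2)\mid X].$$
Only the causal coordinates enter this identity. On those coordinates, $X$ and $X+Z/\sqrt2$ are jointly Gaussian, with squared canonical correlations at most $\kappa^2/(\kappa^2+\frac12)$. So (G4) gives $\|\partial_j\bar g(X)\|_{L^q}\le\sigma_j$ for $q=2+1/(2\kappa^2)$.

For $j\in C$, the variable $\partial_j\bar g(X)$ is nonnegative with mean $\beta_j$. It therefore exceeds $T\beta_j$ with probability at most $1/T$. By Hölder's inequality,
$$\mathbb E\big[((\partial_j\bar g(X)-T\beta_j)^+)^2\big]\le\sigma_j^2\,T^{-(1-2/q)}=\sigma_j^2\,T^{-1/(4\kappa^2+1)}=\sigma_j^2\,(\eta/\Lambda)^2 .$$
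Summing over $j$ proves (3).

Now put $v=\Lambda T\beta/\lambda$. For fixed $x$, the function $a\mapsto\bar g(x+a)$ is the Gaussian smoothing of $H(x+\cdot)$. Its maximum over $\|a\|\le\delta$ is attained at a nonnegative vector supported on $C$. Lemmas 4.2 and 5.1, together with monotonicity, give
$$\bar g(x+v)\ge\max_{\|a\|\le\delta}\bar g(x+a)-\frac\alpha2-\frac{\eta+\Lambda\|(\nabla\bar g(x)-T\beta)^+_C\|}{2\lambda}.$$
Averaging over $X$ and using (3), we obtain $\Psi(v_C)\ge\mathrm{OPT}_{\mathrm{all}}(\delta)-3\alpha/2$. Lemma 4.1 loses a further $\alpha$. It needs a budget of at most $\Lambda T/(2\lambda)+2\kappa/\sqrt\alpha$, which is within the stated bound. ∎

### C.3 Small loss

*Proof of Corollary 5.4.* Work in the causal coordinates. Let $\psi$ be $\inf_uy_{\mathrm{sco}}(\cdot,u)$ clipped to $[0,1]$. It is nondecreasing and $L$-Lipschitz, and $\psi\le g(\cdot,u)$ for every $u$.

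For $\lambda\in(0,1)$, let $a$ maximize $\mathbb E\psi(Z+a)-\lambda\|a\|^2/2$. Comparison with $0$ gives $\|a\|^2\le2/\lambda$. The first-order condition is
$$m:=\mathbb E\nabla\psi(Z+a)=\lambda a .$$
Hence $a\ge0$ and $\|m\|^2\le2\lambda$.

Apply (G5) to $\psi(\cdot+a)$. By monotonicity its $L^1$ norms are these $m_j$, and $\sum_jt_j^2\le L^2$. Splitting the sum according to whether $t_j\le\lambda^{-1/4}m_j$ gives
$$\mathrm{Var}\,\psi(Z+a)\le K\Big(2\sqrt\lambda+\frac{4L^2}{\log(1/\lambda)}\Big).$$
Since $a\ge0$, we have $\mathbb P(\psi(Z+a)=1)\ge\pi$. The variance is therefore at least $\pi\,(1-\mathbb E\psi(Z+a))^2$.

It follows that $\mathrm{OPT}(\sqrt{2/\lambda})\ge1-\varepsilon/2$ for some $\lambda$ depending only on $L$, $\pi$ and $\varepsilon$. Apply part 1 of Theorem 5.3 with accuracy $\varepsilon/2$, and recall that the loss is at most $1-V$. ∎

## D Lower bounds

### D.1 One causal route among many

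Fix a threshold $t$, a noise level $\tau\in\{0,1\}$, and a partition of the coordinates into blocks $C_1,\dots,C_m$. Put $C_0=\varnothing$. Each agent has independent standard Gaussian vectors $X$ and $Z'$, and an independent fair coin. Let $W=X+\tau Z'$.

In model $i\in\{0,\dots,m\}$, the causal set is $C_i$. The variable $U$ consists of the coin, $Z'$, and the original features outside $C_i$. An agent at $x$ succeeds exactly when one of the following holds:

- its coin shows heads;
- $x_j+\tau Z'_j\ge t$ for some $j\in C_i$;
- $W_j\ge t$ for some $j\notin C_i$.

These models satisfy Assumptions 3.1 and 3.2 and share the law of $(X,Y)$. When $\tau=1$ they also satisfy Assumption 5.2. Let $\nu=\sum_j\mathbb P(W_j\ge t-1)$. We evaluate a procedure's output on one further agent, called the test agent.

**Lemma D.1.** (Few blocks can be tried) *Suppose that in model 0, each of the $n+1$ agents has mean squared move at most $B^2$. If $\nu\le1/8$ and $(n+1)(B^2+1)\le m/8$, then the expected 0-1 loss is at least $3/8$ in some model $i\ge1$.*

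*Proof.* Say that an agent moving to $x'$ *touches* block $i$ if
$$\mathbf 1\{x'_j+\tau Z'_j\ge t\}\ne\mathbf 1\{W_j\ge t\}\qquad\text{for some }j\in C_i .$$
For such a coordinate, either $W_j\ge t-1$ or $|x'_j-X_j|>1$. In model 0, each agent therefore touches at most $B^2+\nu$ blocks in expectation. Hence there is a block $i$ such that the probability that any of the $n+1$ agents touches it is at most $(n+1)(B^2+\nu)/m\le1/8$.

Run the procedure in models 0 and $i$ with the same agents and the same internal randomness. Let $A$ be the event that, in model 0, nobody touches block $i$ and the test agent has $\max_jW_j<t$. Then $\mathbb P(A)\ge3/4$.

By induction over the agents, the two runs coincide on $A$. On this event, the test agent's outcome equals its coin. That coin is independent of $A$ and of the prediction made in model 0, jointly. The expected loss in model $i$ is thus at least $\mathbb P(A)/2\ge3/8$. ∎

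*Proof of Theorem 6.1.* Take $\tau=0$ for the first statement and $\tau=1$ for the second. Use blocks of size one, with
$$t=\delta-2,\qquad Q=\exp\Big(\frac{(\delta-3)^2}{2(1+\tau^2)}\Big),\qquad d=m=\lfloor Q/8\rfloor .$$
By (G2), $\nu\le m/Q\le1/8$. The hypothesis forces $Q\ge128$, so $m\ge Q/16$ and $(n+1)(B^2+1)\le m/8$. Thus Lemma D.1 applies. In every model $i\ge1$, shifting the causal coordinate by $\delta$ gives
$$\mathrm{OPT}(\delta)\ge1-\tfrac12\bar\Phi(\sqrt2)\ge0.95 .\qquad∎$$

*Proof of Proposition 6.3.* Take $\tau=0$ and $m=\lceil8(n+1)(B^2+1)\rceil$ blocks of size $k$. Let $t=1+\sqrt{2\log(8mk)}$. Then $\nu\le1/8$, so Lemma D.1 applies.

As $k\to\infty$, we have $t-\sqrt{2\log k}\to1$, and $\max_{j\in C_i}X_j-\sqrt{2\log k}\to0$ in probability. So with probability tending to one, an agent is within distance $2$ of the set $\{x:\max_{j\in C_i}x_j\ge t\}$. In model $i$, the causal classifier that accepts this set has no false positives. Its value at budget $2$ therefore tends to one. ∎

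*Proof of Corollary 6.4.* Use the models $i\ge1$ from the proof of Theorem 6.1 with $\tau=0$, where $\delta\ge7$ ensures $Q\ge128$. The classifier $\mathbf 1\{x_i\ge\delta-2\}$ has no false positives and mean squared move at most $(\delta-2)^2+1\le\delta^2$. Its acceptance probability tends to one as the budget grows.

When $n=0$, the law of the test agent's move is the same in all models, including model 0. If its mean square were below $Q/128-1$, Lemma D.1 would give expected loss at least $3/8$ in some model $i\ge1$. ∎

### D.2 Many weak features

*Proof of Theorem 6.2.* Let $q=(8\varepsilon/\delta)^2\le1$, and put each coordinate in $C$ independently with probability $q$. Let $U$ consist of the original spurious features. An agent at $x$ succeeds exactly when
$$\sum_{j\in C}x_j+\sum_{j\notin C}X_j\ge0 .$$
The historical law does not depend on $C$, and $\mathrm{OPT}(\delta)=\Phi(\delta\sqrt{|C|/d})$. As $d\to\infty$, the average of this benchmark over $C$ tends to
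$$\Phi(8\varepsilon)\ge\tfrac12+\tfrac83\varepsilon .$$
Here we used $\Phi(t)\ge\frac12+\frac t3$ on $[0,1]$.

Let $D$ be the test agent's move, so that $\|D\|\le B_0$. Its causal gain is
$$\frac1{\sqrt d}\sum_{j\in C}D_j=\frac q{\sqrt d}\sum_jD_j+R,\qquad R=\frac1{\sqrt d}\sum_j(\mathbf 1\{j\in C\}-q)D_j .$$
The first term is at most $qB_0=\varepsilon$.

To bound $R$, condition on the procedure's randomness and the original features of all $n+1$ agents. These are independent of $C$. The move $D$ is then determined by the $n$ experimental outcomes, so it belongs to a fixed set of at most $2^n$ vectors. Hoeffding's inequality and a union bound give
$$\mathbb P(R>\varepsilon)\le2^n\exp(-2\varepsilon^2d/B_0^2)\le\exp(-\varepsilon^2d/B_0^2).$$
Since $d^{-1/2}\sum_jX_j$ is standard Gaussian, the expected value of the output, averaged over $C$, is at most
$$\Phi(2\varepsilon)+o(1)\le\tfrac12+0.8\,\varepsilon+o(1).$$
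For large $d$ the average gap exceeds $\varepsilon$. Hence the gap exceeds $\varepsilon$ for some $C$. ∎

### D.3 The tradeoff

*Proof of Theorem 4.6.* Take $s=\sqrt{\log\delta}/(4\delta)$ in Theorem 4.5. For fixed $\varepsilon$, both $s\delta^2$ and $s^{-1}\log(\delta/(\varepsilon s))$ are $O(\delta\sqrt{\log\delta})$. This gives the upper bound in the first formula.

Now let $B$ be any budget admissible in Definition 3.4. That definition ranges over all dimensions, so Theorem 6.2 gives $B\ge\delta^2/(64\varepsilon)\ge1$ for every $n$. Since $5/8<0.95-\varepsilon$, Theorem 6.1 gives
$$2(n+1)B^2\ge(n+1)(B^2+1)>\tfrac1{128}\,e^{(\delta-3)^2/2}.$$
Together these bounds imply
$$\log B\ge\Big(\frac{\delta^2}4-\frac12\log(n+1)\Big)^+-K\delta .$$
The second formula combines $B\ge\delta^2/(64\varepsilon)$ with the last statement of Theorem 4.5. ∎

## E Finite historical data

**Proposition E.1.** (Historical samples suffice) *Suppose that $X\sim\mathcal N(0,I)$. The procedures of Theorem 4.5 can be run from $d\exp\big(K(\delta^2+\log(1/\varepsilon))\big)$ independent samples of $(X,Y)$ in place of its law. With the same budgets and numbers of experiments, their expected value is at least $\mathrm{OPT}(\delta)-2\varepsilon$.*

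*Proof.* Let $\alpha=\varepsilon/6$ and $\ell_a(x)=e^{a\cdot x-\|a\|^2/2}$, so that $\Psi(a)=\mathbb E[Y\ell_a(X)]$. Put $\Lambda=\exp\big(\delta^2/2+\delta\sqrt{2\log(2/\alpha)}\big)$. For $\|a\|\le\delta$, replacing $\ell_a$ by $\ell_a\wedge\Lambda$ changes the expectation by at most
$$\mathbb P(\ell_a(Z+a)>\Lambda)\le\alpha/2 .$$

The functions $(x,y)\mapsto y\,(\ell_a(x)\wedge\Lambda)$ are bounded by $\Lambda$. They have pseudo-dimension $O(d)$, because their nontrivial superlevel conditions are affine in $x$ and the logarithm of the level. By the standard uniform convergence bound, $K\Lambda^2(d+\log(1/\alpha))/\alpha^2$ samples give an estimate $\hat\Psi$ with
$$\sup_{\|a\|\le\delta}|\hat\Psi(a)-\Psi(a)|\le\alpha$$
with probability at least $1-\alpha$.

Choose any measurable $F':\mathbb R^d\to[0,1]$ whose smoothing $\Psi'$ is within $\alpha$ of $\hat\Psi$ on this ball, and take $F'=0$ if there is none. On the event above, $F$ itself qualifies, so $|\Psi'-\Psi|\le2\alpha$ on the ball. Run the procedure with $F'$.

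Lemmas 4.2 and 4.4 and the sampling argument in step 4 of Appendix B.3 do not use monotonicity, so they apply to $F'$. Lemma 4.2 compares two points of the ball, so transferring its conclusion from $\Psi'$ to $\Psi$ loses $4\alpha$. The rest of the proof concerns the true model and is unchanged. Including the failure probability, the additional loss is at most $5\alpha\le\varepsilon$. ∎
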